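# Periodicity, Precision and Poor Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard error bound for the de Casteljau algorithm is proportional to the condition number of evaluation. Hermes showed that it is far too pessimistic for $b_0[(1-s)-2^ts]^n$. This family is exponentially ill-conditioned in $n$, yet its Bernstein coefficients are exactly representable in every degree. We ask which other families have these two properties. We work in a fixed binary precision with unbounded exponent, and consider families whose coefficients are the initial segments of one sequence with finite, nonzero exponential growth rate. Such a family is exponentially ill-conditioned if and only if, up to exponentially smaller terms, $b_{j+D}=2^tb_j$ for some $D,t$ and a weighted mean vanishes. The proof extends Szegő's natural boundary theorem to power series with floating point coefficients. For the antiperiodic families, $b_{j+d}=-2^tb_j$, we extend the bound of Hermes. Finally, we show that floating point coefficients in the monomial or scaled Bernstein basis cannot produce exponential ill-conditioning throughout a fixed real interval.

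**Contents.** 1 Introduction · 2 Basic notation and results · 3 Improved Bound · 4 Forced Periodicity · 5 Implications · 6 Acknowledgements · References · A Proof Details

## 1 Introduction

Let $p(s)=\sum_j b_jB_{j,n}(s)$ be a polynomial in Bernstein form, and let $\widetilde p(s)=\sum_j|b_j|B_{j,n}(s)$. For $s\in[0,1]$, the value $\widehat p(s)$ computed by the de Casteljau algorithm satisfies ([MP99, Her18a])

$$|p(s)-\widehat p(s)|\le\gamma_{3n}\,\widetilde p(s),\tag{1.1}$$

where $\gamma_{3n}\approx3n\mathbf u$ and $\mathbf u$ is the unit round-off. Such bounds are surveyed in [DMP23]. Compensation [Her18b] raises the power of $\mathbf u$ that multiplies $\widetilde p(s)$, but keeps that factor. So these bounds soon guarantee no correct digits if the condition number $\widetilde p(s)/|p(s)|$ grows exponentially with $n$.

Consider, for example, the coefficient sequences

$$(-4)^j,\qquad(-3)^j,\qquad\cos(j\pi/2).$$

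They give $(1-5s)^n$, $(1-4s)^n$ and $\operatorname{Re}[(1-s)+\mathrm is]^n$, and all three are exponentially ill-conditioned on $(0,1)$. The first belongs to the family for which Hermes [Her18a] improved (1.1). The second cannot be stored exactly once $3^n$ outgrows the significand. The third can be stored in every degree, has only simple roots in $(0,1)$, and lies outside the family of Hermes. This suggests a question.

> Which exponentially ill-conditioned families exist at all in a fixed precision?

Theorem 4.3 answers it for families built from one coefficient sequence with finite, nonzero growth rate, assuming an unbounded exponent range. Up to exponentially smaller terms, the coefficients must repeat periodically, multiplied each time by a power of two. Thus the kind of symmetry behind the example of Hermes is forced by exact representability and exponential ill-conditioning. Theorem 3.1 extends his bound to every pattern that also repeats with a change of sign.

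The main step is Theorem 4.2: a power series with floating point coefficients that continues across its circle of convergence is such a periodic series plus a series of larger radius. Szegő [Sze22] proved eventual periodicity when the coefficients take finitely many values. There are extensions to bounded sequences with finitely many limit points (see [BS11, §5]), and to finitely valued two-sided sequences and stationary processes with uniformly discrete values (see [BSW17]). The Pólya–Carlson criterion of [BGNS22] allows rational coefficients with subexponential common denominators outside a sparse set of indices. None of these covers floating point numbers, which are unbounded, accumulate at zero and have unrestricted powers of two as denominators. Pólya [Pól21] and Bézivin [Béz86] allow coefficients from a finitely generated multiplicative group, but assume that the series is rational or satisfies a linear differential equation.

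Section 2 fixes notation, and Section 3 proves the error bound. Section 4 contains the classification, together with a local version for individual polynomials. Section 5 returns to the comparison with the VS algorithm. The longest proof is deferred to Appendix A.

## 2 Basic notation and results

### 2.1 Floating Point Arithmetic

Fix a precision $P\ge4$, and put

$$\mathbf F=\{\mu2^\nu:\mu,\nu\in\mathbf Z,\ |\mu|<2^P\},\qquad\mathbf u=2^{-P},\qquad\gamma_k=\frac{k\mathbf u}{1-k\mathbf u}\quad(k\mathbf u<1).$$

There is no overflow or underflow. The operations $\oplus,\ominus,\otimes$ use the rounding $\operatorname{fl}$ to nearest, with ties to even. Write $|\cdot|_2$ for the 2-adic absolute value. We use three elementary properties.

* **(F1)** $\operatorname{fl}(\pm2^tx)=\pm2^t\operatorname{fl}(x)$ for $t\in\mathbf Z$.
* **(F2)** $\mathbf F$ is closed. If $x,y\in\mathbf F$, $x\ne0$ and $|y/x-1|<\mathbf u$, then $y=x$.
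* **(F3)** A nonzero $x\in\mathbf Z[1/2]$ has $|x|\,|x|_2\ge1$. If $x\in\mathbf F$, then $|x|\,|x|_2<2^P$.

### 2.2 Families and the de Casteljau Algorithm

A *family* is a sequence $b=(b_j)_{j\ge0}$ in $\mathbf F$ whose *rate* $\lambda=\limsup|b_j|^{1/j}$ is finite and nonzero. With $r=1-s$ and $B_{j,n}(s)=\binom njr^{n-j}s^j$, it defines

$$p_n(s)=\sum_{j=0}^nb_jB_{j,n}(s),\qquad\widetilde p_n(s)=\sum_{j=0}^n|b_j|B_{j,n}(s).$$

The condition number is $\operatorname{cond}(p_n,s)=\widetilde p_n(s)/|p_n(s)|$, taken to be infinite at a root. The family is *exponentially ill-conditioned at $s$* if, for some $\kappa>0$, we have $\operatorname{cond}(p_n,s)\ge e^{\kappa n}$ for all large $n$.

A *pattern* is a nonzero sequence $a$ in $\mathbf F$ with $a_{j+D}=2^ta_j$ for some $D\ge1$ and $t\in\mathbf Z$. Its rate is $\lambda=2^{t/D}$. It is *balanced* if $\sum_{j=0}^{D-1}\lambda^{-j}a_j=0$. It is *antiperiodic* if $a_{j+d}=-2^{t'}a_j$ for some $d\ge1$ and $t'\in\mathbf Z$. Antiperiodic patterns are balanced.

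Let $(Tx)_j=x_{j+1}$. For $s\in\mathbf F\cap[0,1]$, one step of the de Casteljau algorithm is

$$\Phi(x)_j=\big((1\ominus s)\otimes x_j\big)\oplus\big(s\otimes x_{j+1}\big).$$

Thus $p_n(s)=((r+sT)^nb)_0$ and $\widehat p_n(s)=(\Phi^nb)_0$. Each term undergoes at most three roundings, so

$$|\Phi(x)_j-(rx_j+sx_{j+1})|\le\gamma_3\big(r|x_j|+s|x_{j+1}|\big).\tag{2.1}$$

### 2.3 Spectral Gaps

Let $\Gamma$ be a nonempty open arc of the unit circle. A bounded sequence $(c_j)_{j\in\mathbf Z}$ *omits* $\Gamma$ if the distribution $\sum_jc_jz^j$ on the circle vanishes on $\Gamma$. Shifts and linear combinations preserve this property. A real sequence that omits $\Gamma$ also omits the conjugate arc. Let $\Sigma$ be the complement of these two arcs. We may shrink $\Gamma$ so that $\Sigma$ is nonempty. The following facts are standard.

* **(S1)** Suppose uniformly bounded, finitely supported sequences $c^{(n)}$ converge pointwise to $c$, and $\sum_jc^{(n)}_jz^j\to0$ uniformly on $\Gamma$. Then $c$ omits $\Gamma$.
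* **(S2)** For each open $U\subset\mathbf C$ containing $\Sigma$ there is a $C$ such that $\|A(T)c\|_\infty\le C\|c\|_\infty\sup_U|A|$ for all polynomials $A$ and all real $c$ omitting $\Gamma$.
* **(S3)** There is a $\sigma=\sigma(\Gamma)\in(0,\pi)$ such that every $c$ omitting $\Gamma$ satisfies $|c_j|=|F(j)|$ for an entire function $F$ of exponential type at most $\sigma$, bounded on $\mathbf R$.

Fact (S1) is convergence of distributions. For (S2), multiply $A$ by a smooth cutoff equal to $1$ near $\Sigma$, and bound the $\ell^1$ norm of the Fourier coefficients by the $C^1$ norm. For (S3), rotate the gap to $-1$ and interpolate with a band-limited Schwartz kernel.

## 3 Improved Bound

Let $b$ be antiperiodic, say $b_{j+d}=-2^tb_j$, so that $\lambda=2^{t/d}$. Put

$$\theta=\big|r+s\lambda e^{\mathrm i\pi/d}\big|,\qquad\Theta=r+s\lambda,\qquad\|x\|^2=\sum_{j=0}^{d-1}\lambda^{-2j}x_j^2.$$

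For $0<s<1$ we have $\theta<\Theta$, and $\widetilde p_n(s)$ is of exact order $\Theta^n$.

**Theorem 3.1.** *For such a pattern and $s\in\mathbf F\cap[0,1]$,*

$$|p_n(s)-\widehat p_n(s)|\le\|b\|\big[(\theta+\gamma_3\Theta)^n-\theta^n\big].\tag{3.1}$$

*Proof.* Let $V$ be the space of real sequences with $x_{j+d}=-2^tx_j$. On $V$, the map $T/\lambda$ is an isometry with $d$th power $-1$. Hence $A=r+sT$ is normal, its eigenvalues are $r+s\lambda\omega$ with $\omega^d=-1$, and $\|A\|=\theta$.

By (F1), every computed sequence $\Phi^kb$ lies in $V$. For these sequences, (2.1) gives $\|\Phi x-Ax\|\le\gamma_3\Theta\|x\|$. So $E_k=\|\Phi^kb-A^kb\|$ satisfies

$$E_{k+1}\le\theta E_k+\gamma_3\Theta\big(E_k+\theta^k\|b\|\big),\qquad E_0=0.$$

By induction, $E_n$ is at most the right side of (3.1). Finally, $|x_0|\le\|x\|$. ∎

For $d=1$ this is the bound of Hermes. In general it is exponentially smaller than $\mathbf u\,\widetilde p_n(s)$ whenever $\theta+\gamma_3\Theta<\Theta$.

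For example, $b_j=\cos(j\pi/2)$ has $d=2$, $\theta=\sqrt{r^2+s^2}$ and $p_n(s)=\theta^n\cos(n\arctan(s/r))$. Take $n=200$ in double precision, with $s$ close to $1/2$. The polynomial oscillates with amplitude about $8\cdot10^{-31}$. The bound (1.1) is about $3\cdot10^{-14}$, while (3.1) is about $7\cdot10^{-44}$.

Exponentially smaller terms can be allowed.

**Theorem 3.2.** *Let $a$ be an antiperiodic pattern, with $d,\lambda,\theta,\Theta$ as above. Let $b$ be a family with $\lambda'=\limsup|b_j-a_j|^{1/j}<\lambda$. Then for $s\in\mathbf F\cap(0,1)$ the polynomials of $b$ satisfy*

$$\limsup_{n\to\infty}|p_n(s)-\widehat p_n(s)|^{1/n}\le\max(\theta,\,r+s\lambda')+\gamma_3\Theta.$$

*Proof.* We claim that, for fixed $k$ and large $j$:

* if $a_j=\dots=a_{j+k}=0$, then $(\Phi^kb)_j=o(\lambda^j)$;
* otherwise $(\Phi^kb)_j=(\Phi^ka)_j$.

For $k=0$ this is (F2). In the inductive step, the only case to check is when exactly one of the two parent blocks of $a$ vanishes. The other block then has a single nonzero entry, so its contribution is a floating point number of exact order $\lambda^j$. Adding $o(\lambda^j)$ and rounding returns that number. This proves the claim.

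No $d$ consecutive entries of $a$ vanish. Hence there is a $J$ such that $(\Phi^kb)_j=(\Phi^ka)_j$ for all $j\ge J$ when $k=d-1$, and therefore for every $k\ge d-1$. By the preceding proof, $(\Phi^kb)_J=\mathcal O((\theta+\gamma_3\Theta)^k)$. Now apply

$$|(\Phi^{k+1}b)_j|\le(1+\gamma_3)\big(r|(\Phi^kb)_j|+s|(\Phi^kb)_{j+1}|\big)$$

for $j=J-1,\dots,0$. This gives $\limsup|\widehat p_n|^{1/n}\le\max(\theta,r)+\gamma_3\Theta$. By linearity, $\limsup|p_n|^{1/n}\le\max(\theta,r+s\lambda')$. ∎

## 4 Forced Periodicity

### 4.1 Power Series with Floating Point Coefficients

Everything in this section rests on a statement about two-sided sequences.

**Theorem 4.1.** *Given $P$, $\lambda>0$ and $\Gamma$, there is an integer $D\ge1$ with the following property. If $b:\mathbf Z\to\mathbf F$ is not identically zero, and $(\lambda^{-j}b_j)$ is bounded and omits $\Gamma$, then $\lambda^D\in2^{\mathbf Z}$ and $b_{j+D}=\lambda^Db_j$ for all $j$.*

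The proof occupies Appendix A.

**Theorem 4.2.** *Let $b$ be a family of rate $\lambda$. Suppose $f(z)=\sum_jb_jz^j$ continues analytically across some point of $|z|=1/\lambda$. Then there is a pattern $a$ of rate $\lambda$ with $\limsup|b_j-a_j|^{1/j}<\lambda$.*

The remainder cannot be dropped, since arbitrary exponentially small entries may replace the zeros of $\cos(j\pi/2)$.

*Proof.* Put $c_j=\lambda^{-j}b_j$. Then $g(z)=\sum c_jz^j$ is analytic in the unit disc and near a point $\zeta$ of the unit circle. The polynomials $G_n(z)=\sum_j\binom njc_jz^j$ satisfy

$$\sum_nG_n(z)w^n=\frac1{1-w}\,g\Big(\frac{zw}{1-w}\Big).$$

For $|w|\le1/2$, the point $\zeta w/(1-w)$ lies in the open unit disc or equals $\zeta$. By compactness and Cauchy's estimate, there are an arc $\Gamma\ni\zeta$ and a $\rho<2$ with

$$|G_n(z)|\le C\rho^n\qquad(z\in\Gamma).\tag{4.1}$$

Take $D$ from Theorem 4.1. Put

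$$\omega_{n,j}=\binom nj\Big/\binom n{\lfloor n/2\rfloor},\qquad\mu_n=\max_{0\le j\le n}\omega_{n,j}|c_j|,$$

and let $N=N_n$ attain the maximum.

*Step 1: locating the maximum.* Consider any sequence of degrees along which $\mu_n\ge e^{-o(n)}$. Such sequences exist, because $\mu_{2j}\ge|c_j|$. Since $\max_{j\le n}|c_j|\le e^{o(n)}$, we have $N=n/2+o(n)$. Thus $\omega_{n,N+h}/\omega_{n,N}\to1$ for fixed $h$.

Choose $\nu$ with $2^\nu\le|b_N|<2^{\nu+1}$. The sequences

$$h\longmapsto2^{-\nu}\lambda^{-h}b_{N+h}\,\omega_{n,N+h}/\omega_{n,N},$$

extended by zero, are bounded by $2$. By (4.1), their Laurent polynomials tend to zero uniformly on $\Gamma$. By (S1) and (F2), along a subsequence $2^{-\nu}b_{N+h}$ converges to a sequence to which Theorem 4.1 applies. Therefore $\lambda^D\in2^{\mathbf Z}$ and, by (F2), $c_{N\pm D}=c_N$ far enough along the subsequence. Maximality gives $\binom n{N\pm D}\le\binom nN$, that is, $|N-n/2|\le D/2$.

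The sequence of degrees was arbitrary. So there is an $\varepsilon>0$ such that, for all large $n$,

$$\mu_n\ge e^{-\varepsilon n}\quad\Longrightarrow\quad|N_n-n/2|\le D/2.\tag{4.2}$$

*Step 2: $c$ is bounded and does not tend to zero.* Since $\lambda^D\in2^{\mathbf Z}$, the quotients $|c_i/c_j|$ of nonzero terms lie in finitely many cosets of $2^{\mathbf Z}$. Any such quotient sufficiently close to $1$ equals $1$.

Start from a large $n$ with $\mu_n\ge2e^{-\varepsilon n}$, and put $v=|c_{N_n}|\ge\mu_n$. By (4.2),

$$\mu_{n+1}\ge v\big(1-\mathcal O(1/n)\big)\ge e^{-\varepsilon(n+1)},$$

so (4.2) applies to $n+1$ too. The weights of $N_n$ and $N_{n+1}$ are then $1-\mathcal O(1/n)$ in both degrees. Using maximality in both degrees, we get $|c_{N_{n+1}}|/v=1+\mathcal O(1/n)$. Hence $|c_{N_{n+1}}|=v$.

Repeating the argument with the same $v$ shows that $|c_{N_m}|=v$ for all $m\ge n$, with $N_m\to\infty$. Also $|c_j|\le\mu_{2j}\le v$ for large $j$.

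*Step 3: extracting the pattern.* Let $j\to\infty$ within a residue class $j_1$ modulo $D$. Apply (S1) and (4.1) to $h\mapsto c_{j+h}\,\omega_{2j,j+h}$. Every pointwise limit $c^*$ of $h\mapsto c_{j+h}$ then omits $\Gamma$, and $\lambda^{j_1+h}c^*_h\in\mathbf F$. By Theorem 4.1, $c^*$ has period $D$. It follows that $c_{j+D}-c_j\to0$. By (F2), on each residue class $c$ either tends to zero or is eventually constant.

Define $a_j=\lambda^j\lim_ic_{j+iD}$. By Step 2 this is nonzero, so it is a pattern. The periodic sequence $(\lambda^{-j}a_j)$ is one of the limits $c^*$. It omits $\Gamma$, so its generating function has no pole on $\Gamma$.

For large $j$, the difference $b_j-a_j$ is $0$ or $b_j$, and so lies in $\mathbf F$. It is $o(\lambda^j)$, and its generating function continues across $\zeta/\lambda$. If its rate were $\lambda$, then Step 2, applied after changing finitely many terms, would give a contradiction. ∎

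### 4.2 The Ill-Conditioned Families

**Theorem 4.3.** *For a family $b$ of rate $\lambda$, the following are equivalent.*

1. *It is exponentially ill-conditioned at some $s\in(0,1)$.*
2. *It is exponentially ill-conditioned at every $s\in(0,1)$, uniformly on compact subsets.*
3. *There is a balanced pattern $a$ of rate $\lambda$ with $\limsup|b_j-a_j|^{1/j}<\lambda$.*

*Proof.* Assume (1). Since $\limsup\widetilde p_n(s)^{1/n}\le r+s\lambda$, the left side of

$$\sum_np_n(s)w^n=\frac1{1-rw}\,f\Big(\frac{sw}{1-rw}\Big)$$

converges on a disc of radius greater than $1/(r+s\lambda)$. The Möbius map on the right sends $1/(r+s\lambda)$ to $1/\lambda$. Hence $f$ continues across $1/\lambda$, and Theorem 4.2 gives a pattern $a$. Its generating function

$$\frac{\sum_{j<D}a_jz^j}{1-\lambda^Dz^D}$$

must also be regular at $1/\lambda$. So $a$ is balanced.

Assume (3), and write $\lambda^{-j}a_j=\sum_{\omega^D=1}\xi_\omega\omega^j$, where $\xi_1=0$. For some $\lambda'<\lambda$,

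$$p_n(s)=\sum_{\omega\ne1}\xi_\omega(r+s\lambda\omega)^n+\mathcal O\big((r+s\lambda')^n\big).$$

The corresponding expansion of $\lambda^{-j}|a_j|$ has a positive coefficient at $\omega=1$. Thus $\widetilde p_n(s)$ is of exact order $(r+s\lambda)^n$, uniformly on compact subsets of $(0,1)$. This proves (2), which implies (1). ∎

In particular, $\log_2\lambda$ must be rational. So the rounded family $\operatorname{fl}((-3)^j)$ is exponentially ill-conditioned at no point.

### 4.3 Individual Polynomials

A local form of periodicity holds even when different degrees have unrelated coefficients. For $G(z)=\sum g_jz^j$, write $\widetilde G(z)=\sum|g_j|z^j$.

**Lemma 4.4.** *Fix $\kappa>0$ and $z_0>0$. Consider nonzero polynomials $G$ of degree at most $n$, with $n\to\infty$, such that $|G|\le e^{-\kappa n}\widetilde G$ on a fixed real neighborhood of $z_0$. Let $N$ maximize $|g_N|z_0^N$. Then every pointwise limit of $h\mapsto g_{N+h}z_0^h/g_N$ omits an arc.*

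*Proof.* On a small disc $|z-z_0|\le\varepsilon z_0$ we have $|G|\le B:=(1+\varepsilon)^n\widetilde G(z_0)$. On its real diameter, $|G|\le e^{-\kappa n}B$. The two-constants theorem gives $|G|\le e^{-\eta\kappa n}B$ on the concentric disc of half the radius, with $\eta>0$ absolute. Take $\varepsilon<\eta\kappa$. Since $\widetilde G(z_0)\le(n+1)|g_N|z_0^N$, the claim follows from (S1). ∎

**Theorem 4.5.** *Fix $P$, $\kappa>0$, $H\ge1$, an open interval $I\subset(0,1)$ and $s_0\in I$. There are $n_0$ and $D_1$ with the following property. Let $p\neq0$ have Bernstein coefficients $b_0,\dots,b_n\in\mathbf F$, where $n\ge n_0$, and suppose $\operatorname{cond}(p,s)\ge e^{\kappa n}$ for all real $s\in I$. If $N$ maximizes $|b_N|B_{N,n}(s_0)$, then for some $1\le D\le D_1$ and $t\in\mathbf Z$,*

$$b_{N+hD}=2^{ht}b_N\qquad(|h|\le H).$$

*Proof.* Otherwise take counterexamples with $n\to\infty$ and $D_1\to\infty$. Apply Lemma 4.4 with $g_j=\binom njb_j$ and $z_0=s_0/(1-s_0)$. A subsequence has a limit $c$ that omits an arc and has $c_0=1$. By Lemma A.1, applied to $c$ and to its reflection, $c$ cannot vanish on a half-line. Thus $N\to\infty$ and $n-N\to\infty$. For fixed $h$ it follows that

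$$z_0^h\binom n{N+h}\Big/\binom nN=y^h(1+o(1)),\qquad y=z_0\frac{n-N}{N}.$$

Write $y=2^\tau/\lambda_n$ with $\tau\in\mathbf Z$ and $1\le\lambda_n<2$, and let $2^\nu\le|b_N|<2^{\nu+1}$. Along a further subsequence $\lambda_n\to\lambda$, and the floating point numbers $2^{\tau h-\nu}b_{N+h}$ converge to a fixed nonzero multiple of $\lambda^hc_h$. Theorem 4.1 and (F2) now give the stated relation for one fixed $D$ and all large $n$ in the subsequence. This is a contradiction. ∎

## 5 Implications

Delgado and Peña [DP15] found the de Casteljau algorithm more accurate than the VS algorithm [SV86] on $(s-1/2)^{20}$. Hermes traced this to the special coefficients of that polynomial. Theorem 4.3 shows that such structure cannot be avoided in a test family that is exactly representable and exponentially ill-conditioned in all large degrees.

The VS algorithm forms the rounded scaled coefficients $\operatorname{fl}\big(\binom njb_j\big)$. In that basis there is no comparable structure to exploit.

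**Theorem 5.1.** *Fix $P$, $\kappa>0$ and a nonempty open interval $I\subset(0,1)$. For all sufficiently large $n$, every nonzero polynomial $q(s)=\sum_{j=0}^ng_jr^{n-j}s^j$ with $g_j\in\mathbf F$ has $\operatorname{cond}(q,s)<e^{\kappa n}$ at some real $s\in I$. The same holds for $G(z)=\sum_{j=0}^ng_jz^j$ and its condition number $\widetilde G/|G|$ on a fixed open interval in $(0,\infty)$.*

*Proof.* The substitution $z=s/r$ reduces the first statement to the second. Suppose the second fails for infinitely many $n$. Choose $z_0$ in the interval with $\log_2z_0$ irrational. Take $N$ as in Lemma 4.4, and let $2^\nu\le|g_N|<2^{\nu+1}$. A subsequential limit of $h\mapsto2^{-\nu}g_{N+h}$ satisfies the hypotheses of Theorem 4.1 with $\lambda=1/z_0$. Hence $\log_2z_0$ is rational, a contradiction. ∎

Now let $p_n$ be an exponentially ill-conditioned family, and obtain $q_n$ by rounding its scaled coefficients. Then $\widetilde q_n\ge(1-\mathbf u)\widetilde p_n$. By Theorems 4.3 and 5.1, for every $\kappa>0$, every such $I$ and all large $n$, some real $s\in I$ has

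$$|q_n(s)-p_n(s)|\ge e^{-\kappa n}\,\widetilde p_n(s).$$

So this rounding alone rules out a uniform exponential gain on $I$, even if $q_n$ is then evaluated exactly.

Finally, balanced patterns need not enjoy the improved bound. Take

$$b_j=(-1)^j+2\mathbf u\cos(j\pi/2),\qquad s=(1-\mathbf u)/2.$$

Here $b$ repeats $(1+2\mathbf u,-1,1-2\mathbf u,-1)$, and $1\ominus s=1/2$. Direct calculation shows that $\Phi b$ repeats $\frac{\mathbf u}2(3,-3,-1,0)$, which has mean $-\mathbf u/8$. Applying (1.1) to the remaining steps gives

$$p_n(s)-\widehat p_n(s)=\frac{\mathbf u}8\Big[1+\mathcal O\big((r^2+s^2)^{n/2}+\gamma_{3n}\big)\Big].$$

For $1\ll n\ll1/\mathbf u$ the error is therefore of order $\mathbf u\,\widetilde p_n(s)$. We have not determined which patterns that are not antiperiodic benefit from accidental cancellation.

## 6 Acknowledgements

The question and the use of (F1) come from [Her18a]. Passing to limits of shifted coefficients follows Agmon [Agm49] and Breuer and Simon [BS11]. Lemma A.2 is a weighted form of Fekete's construction of small integer polynomials [Fek23]. Removing troublesome indices with an integer-valued polynomial is an idea used in [BNZ23, BGNS22].

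## A Proof Details

To prove Theorem 4.1, we find long blocks in which almost every entry is either fairly large or negligible. On these blocks (F3) turns an approximate recurrence into an exact one. A uniqueness lemma then extends a fixed recurrence to all of $\mathbf Z$.

### A.1 Four Lemmas

**Lemma A.1.** *For each $\Gamma$ there is a $\delta_0>0$ with the following property. Let $c$ be bounded and omit $\Gamma$, and let $\varepsilon>0$. Suppose that, for arbitrarily large $M$, there is a block $W\subset[M,2M]$ of $L\ge\varepsilon M$ consecutive integers on which $|c_j|\le e^{-L}$ with at most $\delta_0L$ exceptions. Then $c=0$.*

*Proof.* Take $F$ and $\sigma$ from (S3), and put $\tau=(\pi-\sigma)/2$ and $\delta_0=\tau/(60e)$. Let $x_0$ be the midpoint of $W$, let $E$ be the exceptional set, and let $m=\lfloor\tau L/(2e)\rfloor$. Writing $\operatorname{sinc}y=(\sin y)/y$, define

$$G(x)=F(x)\Big(\operatorname{sinc}\frac{\tau(x-x_0)}m\Big)^m\prod_{i\in E}\frac{x-i}L.$$

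This entire function has exponential type less than $\pi$, and $|G(j)|\le e^{-L}$ for $j\in W$. For real $x$ with $y=2|x-x_0|/L\ge1$,

$$|G(x)|\le\|F\|_\infty(ey)^{-m}y^{|E|}.$$

For large $L$ we have $|E|\le m-2$. Hence $G\in L^2(\mathbf R)$ and $\sum_j|G(j)|=\mathcal O(Le^{-m})$. The sampling theorem then gives $|G|\le e^{-m/2}$ on $\mathbf R$ for large $L$.

Let $J=[x_0-m/\tau,\,x_0+m/\tau]$. It lies in $[M,2M]$ and has length at least $L/3$. On $J$, the $m$th power of the sinc is at least $e^{-m/4}$. The mean of each $\log(|x-i|/L)$ over $J$ is at least $\log(1/(6e))>-3$. So the mean of $\log|F|$ over $J$ is at most

$$-m/4+3\delta_0L\le-m/8.$$

Thus $\int_M^{2M}x^{-2}\log^-|F(x)|\,dx$ exceeds a fixed positive constant for arbitrarily large $M$. But a nonzero entire function of exponential type that is bounded on $\mathbf R$ has $\int\log^-|F|\,(1+x^2)^{-1}dx<\infty$ [Koo88, Ch. III]. Hence $F=0$. ∎

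**Lemma A.2.** *Given $\lambda>0$ and $\Sigma$, there is a nonzero $Q(z)=\sum_hQ_hz^h$ with $Q_h\in\mathbf Z[1/2]$, $|Q_h|_2\le\lambda^h$ and $|Q(\lambda z)|\le1/2$ on $\Sigma$.*

*Proof.* The set $\Sigma$ has capacity less than $1$ and is symmetric under conjugation. So there are real monic polynomials $M_h$ of every degree $h$ with $|M_h|\le C\rho^h$ on $\Sigma$, where $\rho<1$.

Require $\deg Q\le\ell$ and $Q_h\in2^{-\lfloor h\log_2\lambda\rfloor}\mathbf Z$. The coefficient vectors of $Q(\lambda z)$ then form a lattice of covolume at most $2^{\ell+1}$. The symmetric convex body

$$\Big\{\sum_{h=0}^\ell t_hM_h:\ |t_h|\le\frac{\rho^{-h}}{2C(\ell+1)}\Big\}$$

has volume $\rho^{-\ell(\ell+1)/2}(C(\ell+1))^{-\ell-1}$, which exceeds $4^{\ell+1}$ for large $\ell$. Minkowski's theorem supplies $Q$. ∎

Part (a) of the next lemma also follows from [Pól21].

**Lemma A.3.** *Let $\mathcal B$ consist of $q\ge1$ nonzero complex numbers, no two of which have a root of unity as their quotient.*

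*(a) If $x_i=\sum_{\beta\in\mathcal B}\xi_\beta\beta^i\in\mathbf F$ for all $i\ge0$, then at most one $\xi_\beta$ is nonzero, and the corresponding $\beta$ lies in $\pm2^{\mathbf Z}$.*

*(b) There are $H\ge q$ and $\eta\in(0,1)$ with the following property. If $x_0,\dots,x_H\in\mathbf F$ satisfy*

$$x_i=\sum_\beta\xi_\beta\beta^i(1+\varepsilon_{\beta,i}),\qquad|\varepsilon_{\beta,i}|\le\eta,$$

*then for some $\beta\in\mathcal B$ we have $x_i=\beta^ix_0$ for $0\le i\le q$.*

*Proof.* (a) Discard the terms with $\xi_\beta=0$, and suppose some remain. Let $\rho$ be the largest remaining $|\beta|$. The mean square of $x_i\rho^{-i}$ is positive, so $|x_i|\rho^{-i}$ is bounded away from zero on an infinite set of indices.

By Dirichlet's approximation theorem, there are integers $g\ge1$ and $t$ making $\beta^g2^{-t}$ as close to $1$ as we wish for all $\beta$ of modulus $\rho$. Choose these first, and then a large $i$ in the infinite set. For $0\le h\le q$, the quotient $2^{-th}x_{i+hg}/x_i$ is then within $\mathbf u/2$ of $1$, so it equals $1$ by (F2). Therefore

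$$\sum_\beta\xi_\beta\beta^i(\beta^g-2^t)\beta^{gh}=0\qquad(0\le h<q).$$

The numbers $\beta^g$ are distinct, so the Vandermonde determinant forces $\beta^g=2^t$ for every remaining $\beta$. Only one can remain. It equals $x_1/x_0$, so it is rational and lies in $\pm2^{\mathbf Z}$.

(b) Otherwise take counterexamples with $H\to\infty$ and $\eta\to0$. Scale each by a power of two so that $1\le\max|\xi_\beta|\le2$, and pass to a limit. By (a), the limit is a geometric sequence with nonzero terms and ratio in $\mathcal B$. By (F2), the first $q+1$ terms of the counterexamples eventually equal those of the limit, a contradiction. ∎

**Lemma A.4.** *Given $K\ge1$ and $\eta\in(0,1)$, there is a $C$ with the following property. Let $Y,\Pi$ be nonzero complex polynomials of degree at most $k\ge1$. For all but $Ck$ integers $j$, neither vanishes on $[j,j+K]$, and*

$$\left|\frac{(Y/\Pi)(j+h)}{(Y/\Pi)(j)}-1\right|\le\eta\qquad(0\le h\le K).$$

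*Proof.* We use the classical weak-type inequality for logarithmic derivatives. For a nonzero complex polynomial $S$ of degree at most $k$, the set $\{x\in\mathbf R:|S'(x)|\ge\tau|S(x)|\}$ has measure at most $C_0k/\tau$, with $C_0$ absolute. (See [BE95, §5.6]. It is Kolmogorov's inequality applied to the roots in each half-plane.)

This set is defined by a polynomial inequality of degree at most $2k$, so it has $\mathcal O(k)$ components. Take $\tau=\eta/(4K)$ and $S=Y,\Pi$. Only $\mathcal O(k)$ of the intervals $[j,j+K]$ meet either set. On the others, $\log(Y/\Pi)$ varies by at most $\eta/2$. ∎

### A.2 Proof of Theorem 4.1

Put $c_j=\lambda^{-j}b_j$, and scale $b$ by a power of two so that $|c_j|\le1$. Take $Q$ from Lemma A.2, and let $\ell=\deg Q$. By (F3), $Q$ is not a monomial. Choose $D_0$ divisible by the order of every root of unity that is a quotient of nonzero roots of $Q$. Then Lemma A.3 applies to

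$$\mathcal B=\{\alpha^{D_0}:Q(\alpha)=0,\ \alpha\ne0\}$$

and gives $H$ and $\eta$. We will show that $R(T)b=0$, where

$$R(z)=\prod_{\beta\in\mathcal B}(z^{D_0}-\beta).$$

All implied constants below depend only on $P$, $\lambda$ and $\Gamma$. Let $\delta$ be the reciprocal of a sufficiently large integer, and put $\delta_*=\delta\log(1/\delta)$. Let $M$ be large in terms of $\delta$ and divisible by $\delta^{-2/\delta-1}$.

*Step 1: choosing a block.* For $1\le i\le1/\delta$ put $L_i=\delta^{2i}M$. The ranges

$$\delta L_i<-\log|c_j|\le L_i/\delta$$

are disjoint. One of them, with $L_i=L$ say, contains at most $\delta M$ of the indices in $[M,2M)$. Call those indices *intermediate*. Cut $[M,2M)$ into blocks of length $L$, and choose a block $W$ with at most $\delta L$ intermediate indices. Note that $L\ge\delta^{2/\delta}M$.

Every other index in $W$ is *large*, with $|c_j|\ge e^{-\delta L}$, or *small*, with $|c_j|<e^{-L/\delta}$. Put $x_j=b_j$ at the large indices and $x_j=0$ elsewhere.

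*Step 2: removing the intermediate indices.* Let $m=2\delta L$ and $w=\min W$. We seek a polynomial

$$\Pi(j)=\sum_{i=0}^{m-1}\nu_i\binom{j-w}i,\qquad\nu_i\in\mathbf Z,$$

that vanishes at the intermediate indices of $W$. This gives at most $m/2$ equations in $m$ unknowns, with integer coefficients bounded by $\binom Lm$. Siegel's lemma gives a nonzero solution with $|\nu_i|\le m\binom Lm$. Thus $\Pi$ is integer-valued, and its forward differences satisfy

$$|\Delta^i\Pi(j)|\le m^2\binom Lm^2\le e^{\mathcal O(\delta_*L)}\qquad(j\in W,\ i\ge0).$$

*Step 3: an exact recurrence.* Put $k=\lceil\sqrt\delta\,L\rceil$ and $A(z)=Q(\lambda z)^k=\sum_hA_hz^h$. Suppose $j$ and $j+k\ell$ lie in $W$. Newton's formula $\Pi(j+h)=\sum_i\binom hi\Delta^i\Pi(j)$ gives

$$\lambda^{-j}\big(Q(T)^k(\Pi b)\big)_j=\sum_{i<m}\Delta^i\Pi(j)\,\big(A^{[i]}(T)c\big)_j,\qquad A^{[i]}(z)=\frac{z^iA^{(i)}(z)}{i!}.$$

Fix $\rho\in(0,1)$ such that $|Q(\lambda z)|\le3/4$ within distance $2\rho$ of $\Sigma$. Within distance $\rho$, Cauchy's estimate gives $|A^{[i]}|\le(2/\rho)^i(3/4)^k$. By (S2), the sum above has modulus at most $e^{\mathcal O(\delta_*L)}(3/4)^k$.

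Now replace $b$ by $x$. The intermediate indices contribute nothing, and the small ones change the sum by at most $e^{\mathcal O(L)-L/\delta}$. Hence $S=\big(Q(T)^k(\Pi x)\big)_j$ satisfies

$$|S|\le\lambda^je^{\mathcal O(\delta_*L)}(3/4)^k.$$

Also $S\in\mathbf Z[1/2]$. The coefficient of $z^h$ in $Q^k$ has 2-adic absolute value at most $\lambda^h$. By (F3), $|x_{j+h}|_2\le2^P\lambda^{-j-h}e^{\delta L}$. Therefore

$$|S|_2\le2^P\lambda^{-j}e^{\delta L}.$$

Since $\delta_*/\sqrt\delta\to0$ as $\delta\to0$, we get $|S|\,|S|_2<1$ for small $\delta$ and large $M$. By (F3), $S=0$.

*Step 4: lowering the order.* On $W$, the sequence $\Pi x$ satisfies the recurrence with characteristic polynomial $Q^k$. Let $W'$ be $W$ without its first $k\ell$ indices. On $W'$ we have $\Pi(j)x_j=\sum_\alpha Z_\alpha(j)\alpha^j$, summed over the nonzero roots of $Q$, with polynomials $Z_\alpha$ of degree less than $k\ell$. On a residue class $j\equiv j_1\pmod{D_0}$ this becomes

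$$\Pi(j)x_j=\sum_{\beta\in\mathcal B}Y_\beta(j)\,\beta^{(j-j_1)/D_0},\qquad\deg Y_\beta<k\ell.$$

In each residue class, apply Lemma A.4 with $K=HD_0$ to the nonzero quotients $Y_\beta/\Pi$. Since $\deg\Pi<m\le k$, all but $\mathcal O(k)$ indices $j\in W$ have the following properties:

* the integers in $[j,j+K]$ lie in $W'$, and $\Pi$ vanishes at none of them;
* the numbers $x_j,x_{j+D_0},\dots,x_{j+HD_0}$ satisfy the hypothesis of Lemma A.3(b).

For these $j$, that lemma gives $(R(T)x)_j=0$. There is no intermediate index in $[j,j+K]$, so

$$\big|(R(\lambda T)c)_j\big|=\lambda^{-j}\big|(R(T)b)_j\big|=\mathcal O(e^{-L/\delta})\le e^{-L}.$$

Fix $\delta$ so small that the $\mathcal O(k)$ exceptions number at most $\delta_0L$. The sequence $R(\lambda T)c$ is bounded and omits $\Gamma$, and $M$ can be arbitrarily large. Lemma A.1, with $\varepsilon=\delta^{2/\delta}$, gives $R(T)b=0$ on $\mathbf Z$.

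*Step 5: conclusion.* On each residue class modulo $D_0$, the sequence $b$ is now of the form $\sum_\beta\xi_\beta\beta^i$ for $i\in\mathbf Z$. By Lemma A.3(a), it is zero or geometric with ratio $\beta\in\pm2^{\mathbf Z}$. In the second case, which occurs at least once, boundedness of $c$ in both directions forces $|\beta|=\lambda^{D_0}$. The theorem follows with $D=2D_0$. ∎
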